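\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin={2cm,2cm}]{geometry}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Substitution Proof of the Two-Solution Theorem\\ for Independent Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The votes of three binary classifiers with independent errors obey eight quartic equations in the prevalence and the label accuracies. The main theorem of Corrada-Emmanuel, Pantridge, Zahrebelski, Chaganti and Simeonov says that this system has two solutions, one of which is the ground truth. We prove it in a few lines by substituting an arbitrary solution into one polynomial identity. The only algebraic fact needed is that a vanishing product has a vanishing factor. There is no elimination, moment calculation, linear algebra or induction, and no quadratic to solve. The theorem as originally printed omits a hypothesis. We supply it and show that it is necessary, so the proof covers every case in which the printed conclusion is true. The same identity also gives the known closed form of the solutions.
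\end{abstract}

\section{Introduction}

An ensemble of classifiers can sometimes be graded without an answer key. Recovering its accuracies from its votes alone is an instance of what \citet{Source} call \emph{ground truth inference} (GTI). The task goes back to \citet{DawidSkene}, and its mathematics to the latent class models of \citet{LazarsfeldHenry}.

The basic case is that of three binary classifiers whose errors on the sample are independent. Theorem 1 of \citet{Source} states that their eight vote counts leave only two candidates for the prevalence and the six label accuracies. The proof there inspects a Gr\"obner basis computed by machine. Proofs by hand are also known, through central moments, through tensor decomposition, and through an induction due to \citet{Tahmasebi}.

This paper gives a simpler proof. Following \citet{Tahmasebi}, we pack the counts into a polynomial in three variables, which every solution expresses as a sum of two products. Comparing an arbitrary solution with the ground truth gives an identity among four products. Each variable can be set to a value that deletes one of them. We use two variables to delete both products of the arbitrary solution, and the third to delete one product of the ground truth. The fourth product must then vanish, and its factors tell us what the arbitrary solution is.

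\subsection{The polynomial system and its solutions}

Record a vote for the label $\alpha$ as $1$ and a vote for $\beta$ as $0$. For $x\in\{0,1\}^3$, let $m_x$ be the number of items that received the votes $x$, and let $M=\sum_x m_x$. The unknowns are the prevalence $\phi_\alpha$ and the label accuracies $\phi_{i,\alpha},\phi_{i,\beta}$. We abbreviate
\[
p=\phi_\alpha,\qquad a_i=\phi_{i,\alpha},\qquad b_i=1-\phi_{i,\beta},
\]
so that $a_i$ and $b_i$ are the rates at which classifier $i$ votes $\alpha$ on the two true labels. With $\pi(c,1)=c$ and $\pi(c,0)=1-c$, the eight quartic equations of \citet{Source} are
\begin{equation}
\frac{m_x}{M}=p\prod_{i=1}^3\pi(a_i,x_i)+(1-p)\prod_{i=1}^3\pi(b_i,x_i),
\qquad x\in\{0,1\}^3.
\label{eq:system}
\end{equation}
They do not change when $(p,a,b)$ is replaced by its \emph{mirror image} $(1-p,b,a)$. Call $(p,a,b)$ \emph{non-degenerate} if
\begin{equation}
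p\neq0,1\qquad\text{and}\qquad a_i\neq b_i\quad(i=1,2,3).
\label{eq:nondegenerate}
\end{equation}
For the ground truth, this says that both labels occur and that no classifier is exactly at chance, $\phi_{i,\alpha}+\phi_{i,\beta}=1$.

\begin{theorem}
Let three binary classifiers be independent in their errors on a sample, with non-degenerate ground truth. Then system \eqref{eq:system} has exactly two solutions in $\mathbb{C}^7$: the ground truth and its mirror image.
\label{th:main}
\end{theorem}

In place of \eqref{eq:nondegenerate}, \citet{Source} assume that all counts are positive, and their appendix adds that the counts are not all equal. Those assumptions do not suffice, as an example with 36 items shows (Appendix \ref{sec:example}). The second theorem shows that requiring \eqref{eq:nondegenerate} loses nothing.

\begin{theorem}
Let three binary classifiers be independent in their errors on a sample, with every $m_x\geq1$. If the ground truth is degenerate, then system \eqref{eq:system} has infinitely many solutions in $[0,1]^7$.
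\label{th:sharp}
\end{theorem}

Theorem \ref{th:main} therefore contains every true instance of the original statement, whether solutions are sought among complex numbers, real numbers or probabilities. It also allows counts equal to zero.

\subsection{Organization of the paper}

The rest of the introduction compares the proof with earlier ones. Section 2 fixes the definitions. Section 3 states the closed form of the solutions and the independence test that follows from it, and Section 4 concludes. The proofs are in the appendix. Appendices \ref{sec:two} and \ref{sec:truth} contain the whole proof of Theorem \ref{th:main} and use no other result.

\subsection{Similarities to proofs in other fields}

Two-class mixtures have been solved independently in several fields. What we offer as new is the argument, and we make no such claim for the theorems.

In algebraic GTI the method is elimination. \citet{Source} run Buchberger's algorithm and obtain a quadratic for the prevalence whose leading coefficient has 72 terms. Later accounts write the quadratic compactly but still derive it by elimination \citep{Corrada2023,Corrada2024}.

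In latent class analysis and phylogenetics the method is moments \citep{LazarsfeldHenry,PearlTarsi,ZwiernikSmith,KlaereLiebscher}. It has also been applied to classifiers and annotators \citep{Jaffe,HanadaFutami}. One computes the second and third central moments in terms of the unknowns, combines them into an equation for the prevalence, solves it, and recovers the accuracies with compatible signs. Our proof of Theorem \ref{th:main} has none of these steps, because it never expresses an unknown in terms of the data. The degenerate cases behind Theorem \ref{th:sharp} are described by \citet{ZwiernikSmith} and \citet{KlaereLiebscher}.

In multilinear algebra, Theorem \ref{th:main} is the uniqueness of a rank two decomposition of a $2\times2\times2$ tensor. It follows from the theorem of \citet{Kruskal}, as in \citet{Allman}, or from that of Jennrich \citep{Harshman}. Their proofs use ranks or eigenvectors of matrix slices \citep{Rhodes,KoiranOliveira}, and the scale of each factor must be fixed afterwards. Deleting a product term with a linear functional is a standard device in that literature, and our substitutions are an instance of it. Here it is the only device.

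The closest work is \citet[Section 4.1]{Tahmasebi}. Up to sign, our polynomial is their \emph{characteristic polynomial}, and the idea of deleting its terms by substitution is also theirs. Their theorem on mixtures of $K$ components includes the uniqueness in Theorem \ref{th:main} for solutions in the unit cube. They reduce to mixtures with fewer components and argue by induction. There are two cases, according to whether a substitution that deletes a true term also deletes a competing term. The first case applies the induction hypothesis twice, and the second applies it again to reach a contradiction. We delete all the competing terms at the outset, so the question that separates these cases never arises. The saving does not depend on having only two components: Appendix \ref{sec:general} treats $K$ components and $2K-1$ classifiers in the same way.

\section{Terminology and definitions}

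\subsection{What is the ground truth of the system?}

Each item of the sample has a true label, $\alpha$ or $\beta$. The ground truth value of $p$ is the fraction of items whose true label is $\alpha$. That of $a_i$ is the fraction of $\alpha$ items on which classifier $i$ votes $\alpha$, and that of $b_i$ is the fraction of $\beta$ items on which it votes $\alpha$. All seven values are rational. If a label does not occur, we set its three rates equal to those of the other label. They carry weight zero in \eqref{eq:system}.

\subsection{What is independence on a sample?}

Let $M_\ell$ be the number of items with true label $\ell$, and let $m_{x\mid\ell}$ be the number of those that received the votes $x$. As in the original proof, the classifiers are \emph{independent in their errors} if, for every $x$,
\begin{equation}
m_{x\mid\alpha}=M_\alpha\prod_i\pi(a_i,x_i),\qquad
m_{x\mid\beta}=M_\beta\prod_i\pi(b_i,x_i).
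\label{eq:independent}
\end{equation}
\citet{Source} also describe independence as the vanishing of the 2-way and 3-way error correlations on each label. That description implies \eqref{eq:independent}. Indeed, an item with votes $y$ contributes $\prod_i\pi(y_i,x_i)=\prod_i\bigl(\pi(a_i,x_i)\pm(y_i-a_i)\bigr)$ to the count of $x$. When we expand and sum over the $\alpha$ items, every term containing a factor $y_i-a_i$ sums to zero. The $\beta$ items are handled in the same way.

\section{The closed form and the detection of correlated errors}

Theorem \ref{th:main} counts the solutions without computing them. To compute them, write $\langle\cdot\rangle$ for the average over the sample and set
\[
f_i=\langle x_i\rangle,\qquad
\Delta_{ij}=\langle(x_i-f_i)(x_j-f_j)\rangle,\qquad
\Delta_{123}=\langle(x_1-f_1)(x_2-f_2)(x_3-f_3)\rangle.
\]
These statistics depend only on the counts. The formulas below are known \citep[for example,][Theorem 6]{KlaereLiebscher}. Appendix \ref{sec:closed} derives them by the substitution that proves Theorem \ref{th:main}.

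\begin{theorem}
For three classifiers independent in their errors, the ground truth is non-degenerate if and only if $\Delta_{12}\Delta_{13}\Delta_{23}\neq0$. In that case the quadratic
\begin{equation}
Z^2-\Delta_{123}\,Z-\Delta_{12}\Delta_{13}\Delta_{23}
\label{eq:quadratic}
\end{equation}
has two distinct rational roots. Their two orderings $(z,z')$ give the two solutions of \eqref{eq:system}:
\begin{equation}
p=\frac{z'}{z'-z},\qquad
a_i=f_i+\frac{z}{\Delta_{jk}},\qquad
b_i=f_i+\frac{z'}{\Delta_{jk}},\qquad \{i,j,k\}=\{1,2,3\}.
\label{eq:closed}
\end{equation}
\label{th:closed}
\end{theorem}

So for independent classifiers, condition \eqref{eq:nondegenerate} can be checked without the true labels. We also recover the square root test of \citet{Source}. If $\Delta_{123}^2+4\Delta_{12}\Delta_{13}\Delta_{23}$ is not the square of a rational number, then the classifiers are not independent in their errors.

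\section{Conclusions}

The two-solution theorem follows from evaluating one polynomial at points where three of four products vanish. The proof also explains the hypotheses. Three classifiers provide the three variables needed to delete three products, and non-degeneracy is what lets us cancel the unwanted factors of the fourth. When non-degeneracy fails and the counts are positive, the solutions form a continuum.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}

\textit{Theorem \ref{th:main}. For independent classifiers with non-degenerate ground truth, the system has exactly two solutions: the ground truth and its mirror image.}

\subsubsection{A non-degenerate solution and its mirror image are the only solutions}
\label{sec:two}

Multiply \eqref{eq:system} by $\prod_i(x_i-t_i)$ and sum over $x$. Since $c(1-t)+(1-c)(0-t)=c-t$, every solution satisfies
\begin{equation}
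F(t):=\sum_x\frac{m_x}{M}\prod_i(x_i-t_i)=p\prod_i(a_i-t_i)+(1-p)\prod_i(b_i-t_i).
\label{eq:identity}
\end{equation}

Let $(p,a,b)$ be a non-degenerate solution, let $(r,u,v)$ be any solution, and let $\{i,j,k\}=\{1,2,3\}$. Put $t_i=u_i$ and $t_j=v_j$. Then $F=0$ for every $t_k$, by \eqref{eq:identity} applied to $(r,u,v)$. Taking $t_k=b_k$ and then $t_k=a_k$ in \eqref{eq:identity}, and cancelling the non-zero factors $p(a_k-b_k)$ and $(1-p)(b_k-a_k)$, gives
\[
(a_i-u_i)(a_j-v_j)=0,\qquad (b_i-u_i)(b_j-v_j)=0.
\]
As $a_i\neq b_i$ and $a_j\neq b_j$, it follows that
\begin{equation}
(u_i,v_j)=(a_i,b_j)\quad\text{or}\quad(u_i,v_j)=(b_i,a_j),\qquad\text{for all } i\neq j.
\label{eq:pairs}
\end{equation}
Replacing $(p,a,b)$ by its mirror image if necessary, assume $u_1=a_1$. Then \eqref{eq:pairs} gives in turn
\[
v_2=b_2,\qquad u_3=a_3,\qquad v_1=b_1,\qquad u_2=a_2,\qquad v_3=b_3.
\]
So $u=a$ and $v=b$. Finally $r\prod_i(a_i-b_i)=F(b)=p\prod_i(a_i-b_i)$, so $r=p$.

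\subsubsection{The ground truth is a solution}
\label{sec:truth}

Add the two equations in \eqref{eq:independent} and divide by $M$. The result is \eqref{eq:system} at the ground truth. Its mirror image is then also a solution, and a different one because $a\neq b$. By Appendix \ref{sec:two} there are no others. \qed

\subsubsection{Why the printed hypotheses are not enough}
\label{sec:example}

Take 18 items of each label. For each value of $x_3$, let the votes $(x_1,x_2)=(1,1),(1,0),(0,1),(0,0)$ occur $4,2,2,1$ times among the $\alpha$ items and $1,2,2,4$ times among the $\beta$ items. Then \eqref{eq:independent} holds with $a=(\frac23,\frac23,\frac12)$ and $b=(\frac13,\frac13,\frac12)$. The counts are $m_x=5$ if $x_1=x_2$ and $m_x=4$ otherwise, so they are positive and not all equal. Yet for every $\frac19\leq d\leq1$ the system is solved by
\[
p=\frac12,\qquad a=\Bigl(\frac12+\frac d2,\ \frac12+\frac1{18d},\ \frac12\Bigr),\qquad b_i=1-a_i.
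\]
Indeed, the right side of \eqref{eq:system} is then $\frac18(1\pm\frac19)$, with the plus sign when $x_1=x_2$.

\subsubsection{Addendum: more components need no induction either}
\label{sec:general}

This addendum is not needed for the three theorems. It shows that the same argument proves the theorem of \citet{Tahmasebi} for binary variables at its threshold of $2K-1$.

\textit{Let $K\geq2$, and suppose that the following polynomial identity holds:
\[
\sum_{c=1}^K p_c\prod_{i=1}^{2K-1}(a_{c,i}-t_i)=\sum_{e=1}^K r_e\prod_{i=1}^{2K-1}(u_{e,i}-t_i).
\]
If every $p_c\neq0$, and $a_{1,i},\ldots,a_{K,i}$ are distinct for each $i$, then the pairs $(r_e,u_e)$ are a permutation of the pairs $(p_c,a_c)$.}

Choose distinct indices $i_1,\ldots,i_K$ and put $t_{i_e}=u_{e,i_e}$, so that the right side vanishes. Fix $c$. To each $c'\neq c$ assign its own variable $t_j$ from the $K-1$ that remain, and put $t_j=a_{c',j}$. Only term $c$ is left, so $u_{e,i_e}=a_{c,i_e}$ for some $e$. By distinctness, no $e$ serves two values of $c$. Hence there is a permutation $\sigma$ with $u_{e,i_e}=a_{\sigma(e),i_e}$ for all $e$, and this equation determines $\sigma(e)$.

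Replacing one $i_e$ by an unused index preserves $K-1$ values of $\sigma$, and therefore preserves $\sigma$. At most two replacements put any given index in any given position, so $u_e=a_{\sigma(e)}$ in every coordinate. Finally, use $K-1$ variables as above to delete all terms but the one with $c=\sigma(e)$ from both sides. What remains gives $r_e=p_{\sigma(e)}$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

\textit{Theorem \ref{th:sharp}. Independent classifiers with positive counts and degenerate ground truth give infinitely many solutions in the unit cube.}

By our convention for an absent label, degeneracy implies $a_k=b_k$ for some $k$. Say $k=3$. Then $m_x/M=g_{x_1x_2}\,\pi(a_3,x_3)$, where $g$ is a $2\times2$ table with positive entries that sum to one. Write
\[
\begin{pmatrix}g_{11}&g_{10}\\ g_{01}&g_{00}\end{pmatrix}
=\begin{pmatrix}g_{11}&g_{10}\\ \lambda g_{11}&\lambda g_{10}\end{pmatrix}
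+\begin{pmatrix}0&0\\ g_{01}-\lambda g_{11}&g_{00}-\lambda g_{10}\end{pmatrix}.
\]
For every small $\lambda\geq0$, each table on the right is non-negative and non-zero, and has proportional rows. Let $r$ be the sum of the entries of the first. The two tables then have the forms $r\,\pi(u_1,x_1)\pi(u_2,x_2)$ and $(1-r)\,\pi(v_1,x_1)\pi(v_2,x_2)$, with all parameters in $[0,1]$. Setting $u_3=v_3=a_3$ gives a solution $(r,u,v)$ of \eqref{eq:system}. Different values of $\lambda$ give different solutions, because $u_1=1/(1+\lambda)$. \qed

\subsection{Proof of Theorem \ref{th:closed}}
\label{sec:closed}

\textit{Theorem \ref{th:closed}. For independent classifiers, non-degeneracy is equivalent to $\Delta_{12}\Delta_{13}\Delta_{23}\neq0$, and the two solutions are then given by \eqref{eq:closed}.}

Let $(p,a,b)$ be the ground truth, and put $A_i=a_i-f_i$, $B_i=b_i-f_i$ and $t_i=f_i+s_i$. Identity \eqref{eq:identity} becomes
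\[
\Delta_{123}-\Delta_{23}s_1-\Delta_{13}s_2-\Delta_{12}s_3-s_1s_2s_3
=p\prod_i(A_i-s_i)+(1-p)\prod_i(B_i-s_i).
\]
Let $\{i,j,k\}=\{1,2,3\}$. The coefficient of $s_js_k$ gives $pA_i+(1-p)B_i=0$, so $A_i=(1-p)(a_i-b_i)$ and $B_i=-p(a_i-b_i)$. At $s_i=A_i$ and $s_j=B_j$ the right side vanishes for every $s_k$, so
\begin{equation}
\Delta_{ij}=-A_iB_j,\qquad \Delta_{jk}A_i+\Delta_{ik}B_j=\Delta_{123}.
\label{eq:vieta}
\end{equation}
The first equation reads $\Delta_{ij}=p(1-p)(a_i-b_i)(a_j-b_j)$, which proves the criterion for non-degeneracy.

Now assume non-degeneracy. Exchanging $i$ and $k$ in the second equation shows that $z=\Delta_{jk}A_i$ is the same for all $i$. Hence $z'=\Delta_{ik}B_j=\Delta_{123}-z$ is the same for all $j$. By \eqref{eq:vieta}, $zz'=-\Delta_{12}\Delta_{13}\Delta_{23}$, so $z$ and $z'$ are the roots of \eqref{eq:quadratic}. They are rational because the ground truth is, and distinct because $z-z'=\Delta_{jk}(a_i-b_i)\neq0$. Their definitions, together with $pz+(1-p)z'=0$, give \eqref{eq:closed}. Exchanging $z$ and $z'$ gives the mirror image. \qed

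\end{document}
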